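# Training Linear Ensemble Methods One Level at a Time: The Exact Price in Cross-Entropy

Claude

*Autonomous unpublished manuscript*

**Running Title:** Level-by-level training of linear ensemble methods

**Keywords:** ensemble methods, multivariate linear models, class posterior probability estimates, greedy training, Rényi entropy

**Mathematics Subject Classification:** 68T10, 62H30, 94A17

## Abstract

A linear ensemble method applies a stochastic matrix to each of its $Q$-category classifiers and takes a weighted average of the results. These parameters are meant to be fitted jointly. We determine what is lost when they are fitted one level at a time. If every matrix is fitted without regard to the other classifiers, and the weights afterwards, the cross-entropy is at most doubled. For a greedily trained hierarchy of depth $D$, the exact worst case is a Rényi entropy of order $D/(D-1)$. This yields a factor $D$, which no bottom-up rule improves uniformly in $Q$. We then allow each classifier to propose several matrices. Any factor below $2$ requires a number of matrices exponential in $Q$. For the factor $1+\epsilon$, the exponent is equivalent to $1/(e\epsilon)$ as $\epsilon\to0$. With the quadratic loss, any finite factor requires $Q^{(1-o(1))Q}$ matrices.

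## 1 Introduction

The linear ensemble methods (LEMs) were introduced by Guermeur [5] to combine multi-class support vector machines into an estimator of the class posterior probabilities. He showed that their parameters form two levels. Each of the $N$ classifiers first redistributes its votes among the $Q$ categories through a stochastic matrix, and the classifiers are then weighted. Both levels are obtained from one convex program in $NQ^2$ variables. The design of training procedures for large $N$ and $Q$ is left open in [5].

This structure suggests a shortcut: fit each matrix to its own classifier, then fit the $N$ weights. Moreover, an LEM whose inputs are LEMs is again an LEM, so that a large ensemble can be assembled from small ones trained beforehand. The shortcut is blind to the way the classifiers complement one another, which is the very reason for combining them. How much can it cost? For the $\ell_1$ loss it costs nothing, since the optimum uses a single classifier [5, Proposition 6]. For the two losses that produce probability estimates, the question does not seem to have been asked. This article answers it.

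Fitting components first and weights afterwards is an old practice. It underlies stacking [15], and it has been used [2] to fit a version of the mixture transition distribution model [10], which is an LEM with categorical inputs. Combiners based on confusion matrices appear in [16]. Separate and joint training of ensembles have been compared in [14, 7] and, from the viewpoint of optimization, in [8]. We know of no worst-case ratio in this literature. Our lists of matrices are composable core-sets in the sense of [6].

The closest mathematical results deal with a single predictor. They are the inequality of Cover and Hart [3] (see also [4]) and the Fano-type inequalities for Rényi entropies [13, 12]. The functions in our bounds are the ones found there, but those inequalities do not yield our bounds. The Cover-Hart inequality controls the arithmetic mean of the probability given to the true category, whereas the cross-entropy depends on the geometric mean, which can be much smaller. Fano's inequality, applied to the best classifier, turns a joint optimum $\lambda$ into a guarantee of order $\lambda\ln(1/\lambda)$ for small $\lambda$. It thus gives no constant factor.

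Section 2 defines the hierarchies of LEMs. Section 3 gives the exact price of greedy training and shows that no bottom-up rule achieves a better factor. Section 4 determines how many matrices each classifier must propose for the price to fall, and treats the quadratic loss. Section 5 concludes. All proofs are in the appendix.

## 2 Hierarchies of linear ensemble methods

### 2.1 Theoretical framework

Let $Q\geqslant3$ and let $(X,Y)$ be a random pair in $\mathcal X\times[\![1,Q]\!]$ with law $P$. This law is arbitrary. In particular, it can be the empirical measure of a training set, in which case the risks below are the training objectives.

We write $U_n$ for the set of probability vectors in $\mathbb R^n$, $t_k$ for the $k$-th vertex of $U_Q$, and $1_Q$ for the vector of ones. A *classifier* is a measurable function $g:\mathcal X\to U_Q$, and we abbreviate $g_Y(X)$ to $g_Y$. It is *calibrated* if $\mathbb E[t_Y\mid g(X)]=g(X)$. Its cross-entropy and its quadratic risk are

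$$L(g)=-\mathbb E\ln g_Y,\qquad R(g)=\tfrac12\,\mathbb E\|t_Y-g(X)\|_2^2 .$$

A *problem* consists of $\mathcal X$, $P$ and finitely many base classifiers $g^{(1)},\dots,g^{(N)}$.

### 2.2 Class of functions and training procedures

Let $\mathcal S_Q$ be the set of $Q\times Q$ matrices whose columns belong to $U_Q$. Its extreme points are the $Q^Q$ matrices of the maps $f$ from $[\![1,Q]\!]$ to itself, column $l$ of such a matrix being $t_{f(l)}$. We use the parameterization of [5, Proposition 4].

**Definition 1 (Multivariate linear model)** *The model generated by $g^{(1)},\dots,g^{(N)}$ is*

$$\mathcal M\big(g^{(1)},\dots,g^{(N)}\big)=\Big\{\sum_{j=1}^N\Theta_j\,\theta^{(j)}g^{(j)}:\ \Theta\in U_N,\ \theta^{(j)}\in\mathcal S_Q\Big\}.$$

*The minima of $L$ and $R$ over this model are denoted by $L^*$ and $R^*$.*

The model is convex and contains the constant classifiers, so that $0\leqslant L^*\leqslant\ln Q$. The minima exist by compactness and lower semicontinuity. They are the values reached by joint training.

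**Definition 2 (Hierarchy, greedy training)** *A* hierarchy *is a finite rooted tree whose leaves carry base classifiers, each base classifier appearing at least once. Every internal node outputs an element of the model generated by the outputs of its children. The* depth *is the largest number of internal nodes on a path from a leaf to the root. The hierarchy is* greedily trained *if the output of every internal node minimizes $L$ over the model of that node.*

Since $\mathcal S_Q$ is convex and closed under products, the output $h$ of the root belongs to $\mathcal M(g^{(1)},\dots,g^{(N)})$. Hence $L(h)\geqslant L^*$, and any gap is due to the training alone. Fitting each matrix separately corresponds to placing a node with a single child above each leaf.

## 3 Price of greedy training

### 3.1 Exact bound

For $\lambda\in[0,\ln Q]$, set $a=e^{-\lambda}$ and $b=(1-a)/(Q-1)$. For an integer $D\geqslant2$, define

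$$\Phi_D(\lambda)=-(D-1)\ln\Big(a^{\frac D{D-1}}+(Q-1)\,b^{\frac D{D-1}}\Big).\tag{1}$$

This is the Rényi entropy of order $D/(D-1)$ of the distribution $(a,b,\dots,b)$, whose min-entropy is $\lambda$. The function $\Phi_D$ is continuous and strictly increasing. It satisfies $\Phi_D(\lambda)\leqslant D\lambda$, and $\Phi_D(\lambda)/\lambda\to D$ as $\lambda\to0$.

**Theorem 1 (Exact price of greedy training)** *Let $D\geqslant2$. For every problem, the output $h$ of a greedily trained hierarchy of depth at most $D$ satisfies*

$$L(h)\leqslant\Phi_D(L^*)\leqslant D\,L^*.\tag{2}$$

*Conversely, for every $Q$, every $D\geqslant2$ and every rational $a\in(1/Q,1)$, there are a problem with $L^*=-\ln a$ and a greedily trained hierarchy of depth $D$ such that $L(h)=\Phi_D(L^*)$.*

Thus $\Phi_D$ is the least continuous function for which the first inequality holds. It involves neither the number of classifiers nor their dependence. For $D=2$, writing $r=1-e^{-L^*}$, this inequality takes the form of the Cover-Hart bound:

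$$1-e^{-L(h)}\leqslant r\Big(2-\frac Q{Q-1}\,r\Big).$$

As $D\to\infty$, $\Phi_D(\lambda)$ increases to the Shannon entropy of $(a,b,\dots,b)$, which is Fano's bound.

### 3.2 Optimality among bottom-up rules

One could hope to do better by training the inner nodes with another criterion, designed to preserve diversity. A *bottom-up rule* is any map that computes the weights and matrices of a node from the joint law of $Y$ and the outputs of its children. No restriction is placed on its computational cost.

**Theorem 2** *Let $D\geqslant2$ and $1\leqslant\rho<D$. If $Q$ is large enough, then for every bottom-up rule there is a hierarchy of depth $D$, with calibrated base classifiers, on which the rule produces an output $h$ with $L(h)>\rho L^*$.*

### 3.3 Two levels: confusion matrices and calibrated classifiers

For $D=2$, the guarantee can be obtained with no optimization at the first level, and with weights only at the second. The *confusion matrix* $C\in\mathcal S_Q$ of a classifier $g$ is given by

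$$C_{kl}=\frac{\mathbb E\big[g_l(X)\,\mathbf 1_{\{Y=k\}}\big]}{\mathbb E[g_l(X)]},$$

with a uniform column when the denominator vanishes. Given $m$ independent copies $(X_i,Y_i)$ of $(X,Y)$, we estimate it by

$$\hat C_{kl}=\frac{1+n_{kl}}{Q+\sum_{k'}n_{k'l}},\qquad n_{kl}=\sum_{i=1}^m g_l(X_i)\,\mathbf 1_{\{Y_i=k\}}.$$

**Proposition 1** *For every problem,*

$$\min_{\Theta\in U_N}L\Big(\sum_j\Theta_jC^{(j)}g^{(j)}\Big)\leqslant\Phi_2(L^*)\leqslant\min\Big\{2L^*,\ L^*+\ln\frac{1+\sqrt Q}2\Big\},$$

*and, the expectation being taken over the sample,*

$$\mathbb E\min_{\Theta\in U_N}L\Big(\sum_j\Theta_j\hat C^{(j)}g^{(j)}\Big)\leqslant\Phi_2(L^*)+\ln\Big(1+\frac{Q^2}{m+1}\Big).$$

All the matrices are thus computed in one pass over the data, at a statistical cost that does not depend on $N$. What remains is an ordinary convex combination of $N$ classifiers.

In [5], the classifiers are post-processed into probability estimates before being combined, and it is conjectured that a combiner should often be richer than a convex combination. A nontrivial convex combination of calibrated classifiers is known to be uncalibrated [11]. The next result gives the largest gain that the matrices can bring when the post-processing achieves calibration.

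**Proposition 2** *If the base classifiers are calibrated, their best convex combination has cross-entropy at most $\Phi_2(L^*)\leqslant2L^*$. No factor smaller than $2$ is valid for all $N$ and $Q$.*

## 4 Two-stage training with lists of matrices

To get below the factor $2$, each classifier can prepare several matrices, still without seeing the other classifiers.

**Definition 3 (List rule)** *A* list rule of size $r$ *is a map $\Lambda$ that assigns to every law on $U_Q\times[\![1,Q]\!]$ a nonempty set of at most $r$ matrices of $\mathcal S_Q$. Given a problem, let $\Lambda_j$ be the set assigned to the law of $(g^{(j)}(X),Y)$. We denote by $L_\Lambda$ and $R_\Lambda$ the minima of $L$ and $R$ over the convex hull of the classifiers $\theta g^{(j)}$, with $j\in[\![1,N]\!]$ and $\theta\in\Lambda_j$.*

Listing the $Q^Q$ extreme points of $\mathcal S_Q$ reproduces joint training. The question is how much shorter the lists can be.

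### 4.1 Cross-entropy loss

Let $r(Q,\rho)$ be the least size of a list rule such that $L_\Lambda\leqslant\rho L^*$ for every problem with $Q$ categories. By Proposition 1, $r(Q,2)=1$. For $\epsilon\in(0,1)$, set

$$\underline c(\epsilon)=\liminf_{Q\to\infty}\frac{\ln r(Q,1+\epsilon)}Q,\qquad\overline c(\epsilon)=\limsup_{Q\to\infty}\frac{\ln r(Q,1+\epsilon)}Q .$$

**Theorem 3 (Size of the lists)** *For every $\epsilon\in(0,1)$,*

$$r(Q,1+\epsilon)\leqslant Q^2\,2^Q\exp\Big(\frac Q{e\epsilon}\Big)\qquad\text{and}\qquad\underline c(\epsilon)>0 .$$

*Furthermore,*

$$\lim_{\epsilon\to0}\epsilon\,\underline c(\epsilon)=\lim_{\epsilon\to0}\epsilon\,\overline c(\epsilon)=\frac1e .$$

The factor $2$ is therefore a threshold. As $Q$ grows, no list of size $e^{o(Q)}$ achieves a better factor than the confusion matrix alone, whereas every factor larger than $1$ is reached with size $e^{O(Q)}$. The lower bounds use a number of classifiers that depends on $\epsilon$ only. They remain valid if each classifier has its own rule, as one sees by merging the lists.

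### 4.2 Quadratic loss

The two losses play parallel roles in [5]. With respect to separate training, they behave very differently.

**Theorem 4** *There is a list rule of size $1$ such that $R_\Lambda\leqslant\sqrt{2R^*}$ for every problem. Conversely, let $\Lambda$ be a list rule of size less than $\max_{2\leqslant q<Q}q^{Q-q}$. For every $N\geqslant2$, there is a problem with $N$ base classifiers such that*

$$R^*\leqslant\frac1{N^2}\qquad\text{and}\qquad R_\Lambda\geqslant\frac1{8Q^3N}.$$

The square root is thus unavoidable with one matrix per classifier, already for $Q=3$. Taking $q=\lceil Q/\ln Q\rceil$ shows that the least size guaranteeing any finite factor is $Q^{(1-o(1))Q}$.

## 5 Conclusions and further research

With the cross-entropy loss, the two levels of an LEM can be trained separately at the price of a factor $2$. Each further level of a hierarchy adds one to this factor, and the exact worst case of greedy training is given by (1). Improving on the factor $2$ requires exponentially many matrices per classifier. With the quadratic loss, even exponentially many matrices give no finite factor.

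Two finer questions remain open. The exponent of Theorem 3 is identified only in the limit $\epsilon\to0$. Also, Theorem 1 is sharp for every $Q$, but the lower bounds of Theorems 2 and 3, which apply to all rules, need many categories. For small $Q$, some rule might outperform greedy training.

## A Proofs of the results

Several lower bounds use the following consequence of Jensen's inequality and of $g_Y\leqslant1$. For every event $E$ of positive probability,

$$L(g)\geqslant-P(E)\,\ln\mathbb E[g_Y\mid E].\tag{3}$$

For $\theta\in\mathcal S_Q$, let $\bar\theta\in\mathcal S_Q$ be the matrix with entries $(1-\theta_{kl})/(Q-1)$. It satisfies $(\bar\theta g)_Y=(1-(\theta g)_Y)/(Q-1)$.

### A.1 Proof of Theorem 1

We need two lemmas. The first is the classical characterization of log-optimality [1].

**Lemma 1** *An element $h$ of a model $\mathcal M$ minimizes $L$ over $\mathcal M$ if and only if $h_Y>0$ almost surely and $\mathbb E[g_Y/h_Y]\leqslant1$ for all $g\in\mathcal M$.*

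**Proof** Sufficiency follows from Jensen's inequality. If $h$ is a minimizer, then $L(h)\leqslant\ln Q$, so that $h_Y>0$ almost surely. For $s\in(0,1/2]$, the variable $s^{-1}\ln(1-s+s\,g_Y/h_Y)$ has a nonpositive expectation, by convexity of $\mathcal M$. It is at least $-2\ln2$ and tends to $g_Y/h_Y-1$ as $s\to0$. Fatou's lemma gives the result. ■

**Lemma 2** *Let $D\geqslant2$ and $\kappa\geqslant1$. Let $(\pi_i)$ be a random probability vector with finitely many components. Let $u_i$ and $v_{i,1},\dots,v_{i,D-1}$ be random variables in $[0,1]$, with $v_{i,d}>0$ almost surely on $\{\pi_i>0\}$. Terms with $\pi_i=0$ are omitted from all sums. Suppose that $\lambda=-\mathbb E\ln\sum_i\pi_iu_i\leqslant\ln Q$ and that*

$$\mathbb E\sum_i\pi_i\frac{u_i}{v_{i,1}}\leqslant\kappa,\qquad\mathbb E\sum_i\pi_i\frac{1-u_i}{v_{i,1}}\leqslant\kappa(Q-1),\tag{4}$$

$$\mathbb E\sum_i\pi_i\frac{v_{i,d}}{v_{i,d+1}}\leqslant1\qquad(1\leqslant d\leqslant D-2).\tag{5}$$

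*Then $-\mathbb E\ln\sum_i\pi_iv_{i,D-1}\leqslant\Phi_D(\lambda)+\ln\kappa$.*

**Proof** With $a$ and $b$ as in (1), set $A=a^{1/(D-1)}$ and $B=b^{1/(D-1)}$. Then $A\geqslant B$, because $a\geqslant1/Q$. Define

$$\mu=A^D+(Q-1)B^D=aA+(1-a)B,\tag{6}$$

so that $\Phi_D(\lambda)=-(D-1)\ln\mu$. Let $\phi_i=Au_i+B(1-u_i)$. The function $s\mapsto\ln(B+(A-B)e^s)$ is convex. Jensen's inequality, applied to the variable $\ln\sum_i\pi_iu_i$, gives

$$\mathbb E\ln\sum_i\pi_i\phi_i\geqslant\ln\big(B+(A-B)a\big)=\ln\mu .\tag{7}$$

Set

$$G_0=\frac1{\kappa\mu}\sum_i\pi_i\frac{\phi_i^D}{v_{i,1}},\qquad G_d=\sum_i\pi_i\frac{v_{i,d}}{v_{i,d+1}}\quad(1\leqslant d\leqslant D-2).$$

By convexity, $\phi_i^D\leqslant A^Du_i+B^D(1-u_i)$. Hence (4) and (5) give $\mathbb EG_d\leqslant1$ for $0\leqslant d\leqslant D-2$. Hölder's inequality with $D$ equal exponents yields

$$\Big(\sum_i\pi_i\phi_i\Big)^D\leqslant\kappa\mu\,G_0G_1\cdots G_{D-2}\sum_i\pi_iv_{i,D-1}.$$

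Take logarithms, use $\ln G_d\leqslant G_d-1$, and take expectations. With (7), we obtain

$$-\mathbb E\ln\sum_i\pi_iv_{i,D-1}\leqslant\ln(\kappa\mu)-D\ln\mu=\Phi_D(\lambda)+\ln\kappa.\qquad■$$

**Upper bound.** Let $g^*=\sum_j\Theta_j\theta^{(j)}g^{(j)}$ attain $L^*$. Set $\pi_j=\Theta_j$ and $u_j=(\theta^{(j)}g^{(j)})_Y$. For each $j$, choose a leaf carrying $g^{(j)}$. Let $h^{(j,1)},\dots,h^{(j,D)}=h$ be the outputs of the successive internal nodes above this leaf, the root being repeated if the path is too short. Set $v_{j,d}=h^{(j,d)}_Y$.

The model of the first of these nodes contains $\theta^{(j)}g^{(j)}$ and $\bar\theta^{(j)}g^{(j)}$. Lemma 1 thus gives (4) with $\kappa=1$. The model of any node contains the outputs of its children, so Lemma 1 also gives $\mathbb E[v_{j,d}/v_{j,d+1}]\leqslant1$ for $d\leqslant D-1$. This is trivial when the root is repeated.

The cases $d\leqslant D-2$ give (5). The case $d=D-1$, Jensen's inequality and Lemma 2 give

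$$L(h)\leqslant-\mathbb E\ln\sum_j\Theta_jv_{j,D-1}\leqslant\Phi_D(L^*).$$

**Equality.** Write $a=n/M$, and let $b$, $A$, $B$ and $\mu$ be as above. Let $\Omega$ and $Y$ be independent and uniform on $\mathbb Z/M\mathbb Z$ and $[\![1,Q]\!]$, and let $X=(\Omega,Y)$. With a function $w$ of $\Omega$ taking values in $[0,1]$, associate the classifier

$$g[w]=w\,t_Y+\frac{1-w}{Q-1}\,(1_Q-t_Y).$$

For $\theta\in\mathcal S_Q$ and $\tau=\operatorname{tr}(\theta)/Q\in[0,1]$,

$$\mathbb E\big[(\theta g[w])_Y\mid\Omega\big]=\tau w+(1-\tau)\frac{1-w}{Q-1}.$$

Consequently, if $w'$ is a positive function of $\Omega$,

$$\mathbb E\frac w{w'}=1\ \text{ and }\ \mathbb E\frac1{w'}\leqslant Q\quad\Longrightarrow\quad\forall\theta\in\mathcal S_Q,\ \ \mathbb E\frac{(\theta g[w])_Y}{w'}\leqslant1.\tag{8}$$

For $j\in\mathbb Z/M\mathbb Z$, let $w_{j,0}$ be the indicator of the event $\Omega-j\in\{1,\dots,n\}$. Define

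$$\phi_j=Aw_{j,0}+B(1-w_{j,0}),\qquad w_{j,d}=\mu^{d-1}\phi_j^{D-d}\quad(1\leqslant d\leqslant D).$$

By (6), $\mathbb E\phi_j=M^{-1}\sum_{j'}\phi_{j'}=\mu$. The variable $w_{j,1}$ equals $a$ where $w_{j,0}=1$ and $b$ elsewhere. Therefore $\mathbb E[w_{j,0}/w_{j,1}]=1$ and $\mathbb E[1/w_{j,1}]=Q$.

For $1\leqslant d<D$, we have $w_{j,d}/w_{j,d+1}=\phi_j/\mu$, which has expectation $1$. Since $1/w_{j,d}$ is a decreasing function of $\phi_j$, their covariance is nonpositive, and

$$\mathbb E\frac1{w_{j,d+1}}=\mathbb E\frac{\phi_j}{\mu\,w_{j,d}}\leqslant\mathbb E\frac1{w_{j,d}}\leqslant Q.$$

Thus (8) applies to the pairs $(w,w')=(w_{j,d-1},w_{j,d})$ and $(w_{j,d},w_{j,d})$, for $1\leqslant d\leqslant D$. We now build the hierarchy.

- Node $(j,1)$ has the single child $g[w_{j,0}]$, a leaf. It outputs $g[w_{j,1}]$, by means of the matrix with diagonal entries $a$ and other entries $b$.
- For $2\leqslant d\leqslant D-1$, node $(j,d)$ has two children, node $(j,d-1)$ and the leaf $g[w_{j,d}]$. It outputs $g[w_{j,d}]$.
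- The children of the root are the $M$ nodes $(j,D-1)$. It outputs their average $h=g[\mu^{D-1}]$, which equals $g[w_{j,D}]$ for every $j$.

By (8) and Lemma 1, this hierarchy is greedily trained, and $L(h)=-(D-1)\ln\mu=\Phi_D(-\ln a)$. The average of the leaves $g[w_{j,0}]$ is $g[a]$, so that $L^*\leqslant-\ln a$. Since $\Phi_D$ is strictly increasing, (2) forces $L^*=-\ln a$. ■

### A.2 Proof of Theorem 2

Let $K\geqslant3$ be an integer, $N=\lceil K\ln K\rceil$, $M=N+(D-1)(K-1)$ and $Q\geqslant NK^{D-1}$. Let $\Omega$ and $Y$ be independent and uniform on $[\![1,M]\!]$ and $[\![1,Q]\!]$, and let $X=(\Omega,Y)$. There are $M$ base classifiers. The classifier $s_\omega$ outputs $t_Y$ if $\Omega=\omega$, and $1_Q/Q$ otherwise. These classifiers are calibrated, and their average shows that $L^*\leqslant\ln M$.

Call *weight of a leaf* the product of the weights along its path to the root. On $\{\Omega=\omega\}$, every classifier other than $s_\omega$ is constant, while $Y$ is uniform. The output $h$ of any hierarchy therefore satisfies

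$$\mathbb E[h_Y\mid\Omega=\omega]\leqslant(\text{total weight of the leaves carrying }s_\omega)+\frac1Q.\tag{9}$$

Permuting the values of $\Omega$ does not change the law of $(\Omega,Y)$. By induction from the leaves, the rule gives the same parameters to two trees that differ only by such a relabelling of their leaves.

For $0\leqslant d\leqslant D-1$, we construct a set $F_d\subset[\![1,M]\!]$ of cardinality $d(K-1)$, and trees $T_d(\omega)$ of depth $d$ for $\omega\notin F_d$, with the following properties.

- One distinguished leaf carries $s_\omega$, and the rule gives it weight at most $K^{-d}$.
- The rest of the tree does not depend on $\omega$, and the indices of its leaves form the set $F_d$.

Start with $F_0=\emptyset$ and the single leaf $s_\omega$. Given stage $d<D-1$, consider a node with children $T_d(\omega_1),\dots,T_d(\omega_K)$, where the $\omega_i\notin F_d$ are distinct. Its weights do not depend on the choice of the $\omega_i$, and some position $i_0$ has weight at most $1/K$. Fix the $\omega_i$ for $i\neq i_0$ and add them to $F_d$ to form $F_{d+1}$. Letting $\omega_{i_0}=\omega$ vary defines $T_{d+1}(\omega)$.

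Finally, join the $N$ trees $T_{D-1}(\omega)$ under a root, and let $E=\{\Omega\notin F_{D-1}\}$. Whatever the parameters of the root, (9) gives

$$\mathbb E[h_Y\mid E]\leqslant\frac1{NK^{D-1}}+\frac1Q\leqslant\frac2{NK^{D-1}}.$$

By (3), $L(h)\geqslant\frac NM\ln(NK^{D-1}/2)$. The ratio of this bound to $\ln M$ tends to $D$ as $K\to\infty$. ■

### A.3 Proof of Proposition 1

Let $C$ be the confusion matrix of a classifier $g$. Almost surely, $g_l(X)>0$ implies $C_{Yl}>0$. Omitting the terms with $g_l(X)=0$, we have for every $\theta\in\mathcal S_Q$

$$\mathbb E\sum_lg_l(X)\frac{\theta_{Yl}}{C_{Yl}}=\sum_l\mathbb E[g_l(X)]\sum_{k:\,C_{kl}>0}\theta_{kl}\leqslant1.\tag{10}$$

With $g^*$ as in Section A.1, apply Lemma 2 with $D=2$ and

$$i=(j,l),\qquad\pi_i=\Theta_jg^{(j)}_l(X),\qquad u_i=\theta^{(j)}_{Yl},\qquad v_{i,1}=C^{(j)}_{Yl}.$$

Here $\lambda=L^*$. Inequality (10), used for $\theta^{(j)}$ and $\bar\theta^{(j)}$, gives (4) with $\kappa=1$. This proves the first bound. Its additive form follows from

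$$e^{\lambda-\Phi_2(\lambda)}=\frac{Qa-2+1/a}{Q-1}\geqslant\frac{2\sqrt Q-2}{Q-1}=\frac2{1+\sqrt Q}.$$

For the estimated matrices, we use the leave-one-out argument familiar for Laplace's estimator (see for instance [9]). Put $(X_{m+1},Y_{m+1})=(X,Y)$. Let $n'_{kl}$ be the counts on all $m+1$ points, and let $n'_l=\sum_kn'_{kl}$. Since $g_l(X_i)\leqslant1$, the estimate computed without point $i$ has its entry $(Y_i,l)$ at least equal to $n'_{Y_il}/(Q+n'_l)$. By exchangeability,

$$\begin{aligned}\mathbb E\sum_lg_l(X)\frac{\theta_{Yl}}{\hat C_{Yl}}&\leqslant\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\sum_lg_l(X_i)\,\theta_{Y_il}\,\frac{Q+n'_l}{n'_{Y_il}}\\&\leqslant\frac1{m+1}\,\mathbb E\sum_l(Q+n'_l)=1+\frac{Q^2}{m+1}.\end{aligned}$$

Lemma 2, applied on the product space with $v_{i,1}=\hat C^{(j)}_{Yl}$ and $\kappa=1+Q^2/(m+1)$, gives the second bound. ■

### A.4 Proof of Proposition 2

If $g$ is calibrated, then $g_Y>0$ almost surely, and conditioning on $g(X)$ gives

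$$\mathbb E\frac{(\theta g)_Y}{g_Y}=\mathbb E\sum_{k:\,g_k>0}(\theta g)_k\leqslant1$$

for all $\theta\in\mathcal S_Q$. The upper bound follows from Lemma 2 with $D=2$, $\kappa=1$, $\pi_j=\Theta_j$, $u_j=(\theta^{(j)}g^{(j)})_Y$ and $v_{j,1}=g^{(j)}_Y$.

For the lower bound, let $\delta\in(0,1)$, $q=N^2$ and $Q=2q$. Identify the categories with the pairs $(k,0)$ and $(k,1)$, for $k\in[\![1,q]\!]$. Draw $W$ uniformly in $[\![1,q]\!]$, and independently an event $E$ of probability $1-\delta$.

- On $E$, set $Y=(W,0)$ and $Z_J=W$ for a uniform index $J\in[\![1,N]\!]$. Draw the other $Z_j$ independently and uniformly in $[\![1,q]\!]$.
- Outside $E$, set $Y=(W,1)$ and $Z_j=W$ for all $j$.

Let $X=(Z_j)_j$ and $g^{(j)}=\mathbb E[t_Y\mid Z_j]$. This classifier is calibrated. It gives mass $\delta$ to $(Z_j,1)$, and mass at most $N^{-1}\mathbf 1_{\{k=Z_j\}}+q^{-1}$ to $(k,0)$. Hence

$$\mathbb E\big[g^{(j)}_Y\mid E\big]\leqslant\frac1N\Big(\frac1N+\frac1q\Big)+\frac1q\leqslant\frac3{N^2}.$$

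By (3), every convex combination has cross-entropy at least $(1-\delta)\ln(N^2/3)$.

Now take uniform weights, and matrices that split the vote for $(k,1)$ equally between $(k,0)$ and $(k,1)$. Since some $Z_j$ always equals $W$, the true category receives at least $\delta/(2N)$. Thus $L^*\leqslant\ln(2N/\delta)$. It remains to let $N\to\infty$, then $\delta\to0$. ■

### A.5 Proof of Theorem 3

The upper bound rests on the following lemma.

**Lemma 3** *For every $C\in\mathcal S_Q$ and $\epsilon>0$, there is a set $\Lambda\subset\mathcal S_Q$ of at most $Q^22^Qe^{Q/(e\epsilon)}$ matrices with the following property. For every $\theta\in\mathcal S_Q$, some $\tilde\theta$ in the convex hull of $\Lambda$ satisfies $\tilde\theta_{kl}\geqslant\theta_{kl}C_{kl}^{\,\epsilon}$ for all $(k,l)$.*

**Proof** Set $\Gamma=Q/(e\epsilon)$. The *cost* of a partial map $f:I\to[\![1,Q]\!]$, with $I\subset[\![1,Q]\!]$, is $c(f)=-\sum_{l\in I}\ln C_{f(l)l}$. Summing over all partial maps,

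$$\sum_fe^{-c(f)}=\prod_l\Big(1+\sum_kC_{kl}\Big)=2^Q.$$

Hence at most $2^Qe^\Gamma$ partial maps have cost at most $\Gamma$. Extend each of them arbitrarily to a total map, then overwrite one value in each of the $Q^2$ possible ways. Let $\Lambda$ consist of the matrices of the resulting maps. It contains an extension of every partial map whose cost is at most $\Gamma$ once at most one point is removed from its domain.

The required inequality is linear in $(\theta,\tilde\theta)$, so we may assume that $\theta$ is the matrix of a total map $f$. Let $I=\{l:C_{f(l)l}>0\}$. For $l\in I$, set $c_l=-\ln C_{f(l)l}$ and $z_l=e^{-\epsilon c_l}$. Since $c_lz_l\leqslant1/(e\epsilon)$, the vector $z$ belongs to the polytope

$$\Big\{z'\in[0,1]^I:\ \sum_{l\in I}c_lz'_l\leqslant\Gamma\Big\}.$$

A vertex of this polytope has at most one fractional coordinate, and its coordinates equal to $1$ have total cost at most $\Gamma$. Some map of $\Lambda$ therefore agrees with $f$ on the support of this vertex. Write $z$ as a convex combination of vertices, and let $\tilde\theta$ be the same combination of the corresponding matrices. Then $\tilde\theta_{f(l)l}\geqslant z_l=C_{f(l)l}^{\,\epsilon}$ for $l\in I$. For all other entries, the required lower bound is $0$. ■

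**Upper bound.** The rule applies Lemma 3 to the confusion matrix. With $g^*$ as in Section A.1, let $\tilde g=\sum_j\Theta_j\tilde\theta^{(j)}g^{(j)}$ and $p_{jl}=\Theta_jg_l^{(j)}(X)\theta^{(j)}_{Yl}$. Hölder's inequality gives

$$(g^*_Y)^{1+\epsilon}=\Big(\sum_{j,l}p_{jl}\Big)^{1+\epsilon}\leqslant\Big(\sum_{j,l}p_{jl}\big(C^{(j)}_{Yl}\big)^\epsilon\Big)G^\epsilon\leqslant\tilde g_Y\,G^\epsilon,\qquad G=\sum_{j,l}\frac{p_{jl}}{C^{(j)}_{Yl}} .$$

By (10), $\mathbb EG\leqslant1$. Taking logarithms and expectations, we get $L_\Lambda\leqslant L(\tilde g)\leqslant(1+\epsilon)L^*$. This proves the bound on $r(Q,1+\epsilon)$, and hence

$$\overline c(\epsilon)\leqslant\frac1{e\epsilon}+\ln2.\tag{11}$$

**Lower bounds.** We hide a permutation in the dependence between the classifiers. Fix an integer $K\geqslant7$, and set $N=\lceil K\ln^2K\rceil$. For $Q\geqslant K$, set $q=K\lfloor Q/K\rfloor$ and partition $[\![1,q]\!]$ into blocks of size $K$. Let $B(k)$ be the block of $k$, and let $\sigma$ be a permutation of $[\![1,q]\!]$ preserving every block.

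*Step 1: the problem.* Let $Y$ and $J$ be independent and uniform on $[\![1,q]\!]$ and $[\![1,N+K-1]\!]$.

- If $J\leqslant N$, set $Z_J=\sigma(Y)$ and draw the other $Z_j$ independently and uniformly in $[\![1,q]\!]$.
- If $J>N$, let $Z_1=\dots=Z_N$ be uniform in $B(Y)\setminus\{\sigma(Y)\}$.

Set $X=(Z_j)_j$ and $g^{(j)}=t_{Z_j}$. For $k,l\leqslant q$,

$$P(Z_j=l\mid Y=k)=\frac{\mathbf 1_{\{l\in B(k)\}}+(N-1)/q}{N+K-1}.$$

This depends neither on $j$ nor on $\sigma$. A list rule thus assigns the same list $\Lambda_0$ to all the classifiers, whatever $\sigma$ is.

*Step 2: joint training.* Take uniform weights and a matrix whose column $l\leqslant q$ is

$$\frac1{N+K}\Big(N\,t_{\sigma^{-1}(l)}+\sum_{k\in B(l)}t_k\Big).$$

In both cases of Step 1, the true category receives at least $1/(N+K)$. Hence $L^*\leqslant\ln(N+K)$.

*Step 3: training with the list.* Set $T(\theta,\sigma)=\sum_{l\leqslant q}\theta_{\sigma^{-1}(l)\,l}$. Distinguishing the cases $J=j$ and $J\neq j$, we get

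$$\mathbb E\big[(\theta g^{(j)})_Y\mid J\leqslant N\big]\leqslant\frac{T(\theta,\sigma)}{Nq}+\frac1q .$$

Let $s\in(0,1)$. If $T(\theta,\sigma)\leqslant sq$ for every $\theta\in\Lambda_0$, then (3) gives

$$L_\Lambda\geqslant-\frac N{N+K}\ln\Big(\frac sN+\frac1q\Big).\tag{12}$$

*Step 4: choice of $\sigma$.* Draw $\sigma$ uniformly, and fix $\theta\in\mathcal S_Q$. If $I$ is a subset of one block, then, the columns of $\theta$ having sum $1$,

$$\mathbb E_\sigma\prod_{l\in I}\theta_{\sigma^{-1}(l)\,l}\leqslant\frac{(K-|I|)!}{K!}\leqslant(K!)^{-|I|/K}\leqslant\Big(\frac eK\Big)^{|I|}.$$

For $x\geqslant1$ and $y\in[0,1]$, we have $x^y\leqslant1+(x-1)y$. Expanding the product over $l$ and using the independence of the blocks, we obtain

$$\mathbb E_\sigma\,x^{T(\theta,\sigma)}\leqslant\Big(1+\frac{e(x-1)}K\Big)^q.$$

By Markov's inequality, $T(\theta,\sigma)>sq$ has probability at most $e^{-q\psi}$, where

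$$\psi=s\ln x-\ln\Big(1+\frac{e(x-1)}K\Big).$$

If $|\Lambda_0|<e^{q\psi}$, a union bound provides a permutation for which (12) holds. Letting $Q\to\infty$ with $K$, $s$ and $x$ fixed, we conclude that

$$1+\epsilon<\rho(K,s):=\frac N{N+K}\cdot\frac{\ln(N/s)}{\ln(N+K)}\quad\Longrightarrow\quad\underline c(\epsilon)\geqslant\psi .\tag{13}$$

*Step 5: choice of the parameters.* First take $s=6/K$ and $x=2$. Then $\psi\geqslant(6\ln2-e)/K>0$, and $\rho(K,6/K)\to2$ as $K\to\infty$. Hence $\underline c(\epsilon)>0$ for every $\epsilon\in(0,1)$.

Next take $s=1/e$ and $x=K$. Then $\psi\geqslant(\ln K)/e-\ln4$. Since $K/N\leqslant1/\ln^2K$ and $\ln N\sim\ln K$,

$$\rho(K,1/e)=1+\frac{1+o(1)}{\ln K}\qquad(K\to\infty).$$

Fix $\eta\in(0,1)$ and choose $K=\lceil e^{(1-\eta)/\epsilon}\rceil$. For $\epsilon$ small enough, the premise of (13) holds, and

$$\underline c(\epsilon)\geqslant\frac{1-\eta}{e\epsilon}-\ln4.$$

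As $\eta$ is arbitrary, this and (11) give both limits. ■

### A.6 Proof of Theorem 4

For $v\in U_Q$ and any category $y$,

$$\tfrac12(1-v_y)^2\leqslant\tfrac12\|t_y-v\|_2^2\leqslant(1-v_y)^2\leqslant1-v_y .\tag{14}$$

Let the rule return a matrix maximizing $\mathbb E[(\theta g)_Y]$, and let $g^*$ now attain $R^*$. By linearity, one of the $N$ resulting classifiers, say $h$, satisfies $\mathbb Eh_Y\geqslant\mathbb Eg^*_Y$. By (14) and the Cauchy-Schwarz inequality,

$$R(h)\leqslant\mathbb E[1-g_Y^*]\leqslant\sqrt{2R^*}.$$

For the converse, choose $q\in[\![2,Q-1]\!]$ such that the size of the rule is less than $q^{Q-q}$. Let $f$ be a map from $[\![q+1,Q]\!]$ to $[\![1,q]\!]$. Draw $Y$, $W$ and $J$ independently and uniformly in $[\![1,q]\!]$, $[\![q+1,Q]\!]$ and $[\![1,N]\!]$.

- If $Y\neq f(W)$, set $Z_J=W$, and $Z_j=Y$ for $j\neq J$.
- If $Y=f(W)$, set all the $Z_j$ equal to $W$ when $J=1$, and all equal to $Y$ otherwise.

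Let $X=(Z_j)_j$ and $g^{(j)}=t_{Z_j}$. Given $(Y,W)$, each $Z_j$ equals $W$ with probability $1/N$, and $Y$ otherwise. All the classifiers therefore receive the same list $\Lambda_0$, which does not depend on $f$.

Take uniform weights and the matrix of the map that fixes $[\![1,q]\!]$ and extends $f$. The output is either $t_Y$ or $(1-1/N)t_Y+t_{f(W)}/N$. Hence $R^*\leqslant N^{-2}$.

A matrix $\theta$ satisfies $\theta_{f(l)l}>1/2$ for all $l>q$ for at most one of the $q^{Q-q}$ maps $f$. We can thus choose $f$ such that

$$\sum_{l>q}\big(1-\theta_{f(l)l}\big)\geqslant\frac12$$

for every $\theta$ in $\Lambda_0$, and hence for every $\theta$ in its convex hull. The event $\{Y=f(W),\,J=1\}$ has probability $1/(qN)$, and $W$ is uniform conditionally on it. On this event, any combination allowed by Definition 3 outputs column $W$ of a fixed matrix of that convex hull. By (14) and Jensen's inequality,

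$$R_\Lambda\geqslant\frac1{qN}\cdot\frac12\Big(\frac1{2(Q-q)}\Big)^2\geqslant\frac1{8Q^3N}.\qquad■$$
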